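# Identifying Gaussian and Smooth Exponential-Family Classes from Unlabeled Data under Bounded Conditional Entropy

Claude

*Autonomous unpublished manuscript*

Entropy regularization rests on the premise that the conditional entropy of the labels governs what unlabeled examples reveal about the classes. We prove this premise for finite mixtures from an exponential family with a smooth base density, and for Gaussian mixtures with an unknown common covariance. If two such mixtures have conditional entropy at most $H$, and their input densities are within total variation $\delta(H,\varepsilon)$, then their classes can be matched to average accuracy $\varepsilon$. The bound $H$ may be arbitrarily large. The tolerance $\delta$ does not depend on the dimension, the number of classes, their weights or their separation. For fixed $H$ and $\varepsilon$, it follows that an entropy-regularized fit recovers $M$ Gaussian classes with known common covariance in dimension $d$ from $\tilde O(Md)$ unlabeled examples. Up to logarithms, this is the order needed when all labels are observed. The estimator is not computationally efficient, and the constants are very large. For a fixed exponential family our tolerance is triply exponentially small in $(H+1)/\varepsilon$, and we show that two exponentials are unavoidable.

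## 1 Introduction

When does the distribution of the inputs determine the classes? Grandvalet and Bengio [2006] argued that unlabeled data are informative to the extent that classes do not overlap, and they measured overlap by the conditional entropy $H(y|x)$. Their evidence came from the asymptotic two-class analyses of O'Neill [1978] and Castelli and Cover [1996]. Lacking a general result, they adopted the statement as a prior.

With many classes, the statement is far from evident. Finite Gaussian mixtures are identifiable, but very different sets of classes can have almost the same input density. Known quantitative guarantees deteriorate with the number of classes or the dimension, or they require separated classes. A bound on $H(y|x)$ gives none of these controls. It allows any number of classes, arbitrarily close parameters and a Bayes error near one. It also allows a class to be confused with an unbounded number of others, at different inputs.

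We show that a bound on the conditional entropy is nevertheless sufficient, for smooth exponential families and for Gaussian classes with a common covariance. The bound has to hold for the fitted model as well as for the true one. This gives entropy regularization a precise role: it turns a good fit of the input density into a good estimate of the classes, uniformly over the size of the problem.

Section 2 states the identifiability theorems, and section 3 derives a semi-supervised estimator from them. Section 4 discusses earlier work. Section 5 examines the limits of the results through explicit constructions. The proofs of the three theorems follow the conclusion.

## 2 Identifiability from Conditional Entropy

We first describe the models, then the measure of overlap, and finally the guarantees.

### 2.1 Models

Let $h:\mathbb R^d\to(0,\infty)$ be such that

$$x\mapsto \ln h(x)+\tfrac12\|x\|^2\quad\text{is convex.}\tag{1}$$

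We call the densities $p_\theta(x)\propto h(x)e^{\theta^\top x}$ a *smooth exponential family*, where $\theta$ ranges over the values for which normalization is possible. The basic example is $N(\theta,I)$. Condition (1) also holds when $h$ is a product of standard logistic densities, or the convolution of an arbitrary distribution with $N(0,I)$.

A *model* $P$ is a finite list of weights $w_j>0$ summing to one, together with class densities $p_j$. It defines a joint law for $(x,y)$ and an input density $p=\sum_jw_jp_j$. In an exponential family, $p_j=p_{\theta_j}$ and the posterior $P(y|x)$ is a linear logistic regression model.

Unlabeled data cannot reveal the names of the classes, so we compare models through their best matching. Let $Q$ have weights $w'_k$, class densities $q_k$, parameters $\theta'_k$ and input density $q$. Define

$$W(P,Q)=\min \mathbf E\,\min(1,\|\theta_j-\theta'_k\|),\qquad W_{\rm TV}(P,Q)=\min \mathbf E\,\mathrm{TV}(p_j,q_k).\tag{2}$$

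Both minima run over the laws of $(j,k)$ with marginals $w$ and $w'$, and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. For the family $N(\theta,I)$ we have $W_{\rm TV}\le W$.

### 2.2 What Does Bounded Entropy Allow?

The conditional entropy of a model is $H(P)=-\mathbf E\ln P(y|x)$. At each $x$, the entropy of the posterior is at most its Rényi entropy of order $1/2$. For classes $N(\theta_j,I)$, Jensen's inequality then gives

$$H(P)\le\ln\int\Big(\sum_j\sqrt{w_jp_j}\Big)^2\le\ln\sum_jw_j\sum_ke^{-\|\theta_j-\theta_k\|^2/8}.\tag{3}$$

Bounds of this kind are studied by Kolchinsky and Tracey [2017].

With $M$ classes separated by $\sqrt{8\ln M}$, inequality (3) gives $H(P)\le\ln2$. The entropy also stays bounded if each mean has at most $Be^{t^2/9}$ means within distance $t$, for every $t$ and a fixed $B$. This condition imposes no minimum separation, and it allows all classes to be linked by chains of strong overlaps.

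### 2.3 The Input Density Determines the Classes

**Theorem 1** *Let $P$ and $Q$ be models in the same smooth exponential family, with $H(P)\le H$ and $H(Q)\le H$. Let $0<\varepsilon<1$. If*

$$\mathrm{TV}(p,q)\le\delta_1(H,\varepsilon):=\exp\Big(-\exp\big(\exp(150(H+1)/\varepsilon)\big)\Big),\tag{4}$$

*then $W(P,Q)\le\varepsilon$.*

The proof is given in section 7. Bounded entropy means that, at a typical input, a short list of classes carries most of the posterior mass. We move the input along a direction that separates these classes, and compare the two models by analytic continuation.

The difficulty is that the direction depends on the input. A priori, such moves could send most inputs to a rare region where the models disagree, or where unlisted classes take over. A counting lemma excludes this, with constants that depend only on the threshold defining the list.

The two models need not share their base density in the Gaussian case. Call a Gaussian model *homoscedastic* if all its classes have the same nonsingular covariance.

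**Theorem 2** *For every $H\ge0$ and $0<\varepsilon<1$ there is $\delta_2(H,\varepsilon)>0$ with the following property. Let $P$ and $Q$ be homoscedastic Gaussian models on the same space, of any dimension and with possibly different covariances. If $H(P)\le H$, $H(Q)\le H$ and $\mathrm{TV}(p,q)\le\delta_2(H,\varepsilon)$, then $W_{\rm TV}(P,Q)\le\varepsilon$.*

The proof, in section 8, does not compute $\delta_2$.

## 3 Learning Algorithm

We observe $l$ independent labeled examples from a distribution $\mathcal D$ with a density on $\mathbb R^d\times\{1,\dots,M\}$. We also observe $u$ independent unlabeled examples from its input marginal.

### 3.1 Entropy-Regularized Fit

Compute a density estimate $\hat p$ from the unlabeled examples, using the robust estimator of Ashtiani et al. [2020]. Then choose $\hat Q$ to minimize, up to an additive error $\gamma$,

$$C(Q,\lambda)=\mathrm{TV}(q,\hat p)+\lambda H(Q).\tag{5}$$

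The minimization is over homoscedastic Gaussian models with at most $M$ classes. If the covariance is known, it is fixed at that value.

### 3.2 Naming the Classes

Form a finite set of candidate joint laws. Each candidate assigns one class density of $\hat Q$ to each label, and uses class weights that are multiples of $1/\lceil20M/\varepsilon\rceil$. Select a candidate from the labeled examples by the minimum distance method [Devroye and Lugosi, 2001], and return its Bayes rule.

**Theorem 3** *For every $H\ge0$ and $0<\varepsilon<1$ there is $\gamma>0$, depending only on $H$ and $\varepsilon$, with the following property. Suppose that $\mathcal D$ is within total variation $\gamma$ of a homoscedastic Gaussian model $P$ with $M\ge2$ classes and $H(P)\le H$. Take $\lambda=15\gamma$. For $0<\beta<1$, sample sizes*

$$u=\begin{cases}\tilde O(Md/\gamma^2)&\text{if the covariance is known,}\\ \tilde O(Md^2/\gamma^2)&\text{otherwise,}\end{cases}\qquad l=O\Big(\frac{M\ln(M/\varepsilon)+\ln(1/\beta)}{\varepsilon^2}\Big)$$

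*ensure that, with probability at least $1-\beta$, $W_{\rm TV}(P,\hat Q)\le\varepsilon$ and the returned rule exceeds the Bayes error of $\mathcal D$ by at most $\varepsilon$.*

Here $\tilde O$ hides powers of $\ln(Md/(\gamma\beta))$. The proof is in section 9.

The estimate $\hat Q$ uses no labels. With known covariance, its sample size is optimal in $M$ and $d$ up to logarithms, even among estimators that see every label. Indeed, locating a Gaussian mean to constant accuracy takes order $d$ examples from that class. Note also that the tolerated misspecification $\gamma$ does not shrink as $M$ or $d$ grows.

## 4 Related Results

### 4.1 Minimum Entropy Criteria

The criterion of Grandvalet and Bengio [2006] combines the conditional likelihood with an entropy penalty, and does not model the input density. Criterion (5) does model it, and is closer to the integrated completed likelihood of Biernacki et al. [2000]. Our theorems concern the premise behind these criteria. They do not analyze the purely discriminative estimator or its optimization by annealing.

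### 4.2 Bounds Depending on the Size of the Mixture

Exact identifiability of exponential-family mixtures goes back to Barndorff-Nielsen [1965]. Nguyen [2013] bounded Wasserstein distances between mixing measures by distances between densities, in fixed dimension. Doss et al. [2023] obtained optimal rates in high dimension for a fixed number of Gaussian components. Moitra and Valiant [2010] showed that an exponential dependence on the number of components is necessary in general. In Theorem 1, the conditional entropy replaces both measures of size.

### 4.3 Bounds Depending on Separation

For spherical Gaussian mixtures, Regev and Vijayaraghavan [2017] showed that separation of order $\sqrt{\ln M}$ is the worst-case threshold for polynomial sample complexity. Above this threshold, Kwon and Caramanis [2020] obtained sample size $\tilde O(Md/\varepsilon^2)$. Zhang and Meilă [2023] gave explicit stability bounds for separated mixtures. Recent inverse bounds track the effect of small separations [Nguyen et al., 2026; arXiv:2612.08610].

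By (3), separation $\sqrt{8\ln M}$ is a special case of bounded entropy. For a known common covariance and fixed average accuracy, Theorem 3 extends the nearly linear sample size to every bounded level of overlap. Its dependence on accuracy is much worse than in the separated case. We know of no earlier inverse bound that is free of the number of classes, the dimension and the separation at once.

### 4.4 The Value of Labels

Dan et al. [2018] studied how labels assign names to the components of a mixture. Their bounds on the classification error involve the Wasserstein distance between the estimated and true mixing measures. Theorems 1 and 2 give a condition under which unlabeled data control this distance.

## 5 Limits of the Guarantee

### 5.1 Two Exponentials Are Necessary

**Proposition 4** *There is an absolute constant $C_0$ such that, for every integer $n\ge2$, two models in the family $N(\theta,I)$ satisfy*

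$$H(P),H(Q)\le C_0\ln n,\qquad W(P,Q)=1,\qquad\mathrm{TV}(p,q)\le2^{-n}.$$

The construction adapts the widely spaced interpolation nodes used by Špalek [2008] in a dual polynomial for the OR function.

**Proof.** For $0\le j\le n$, set $a_j=c\big/\prod_{0\le k\le n,\,k\ne j}(j^4-k^4)$, where $c>0$ is chosen so that $\sum_j|a_j|=2$. These are divided difference coefficients, so

$$\sum_ja_jR(j^4)=0\quad\text{for every polynomial }R\text{ of degree less than }n.\tag{6}$$

In particular, the positive and negative parts of $a$ both have mass one, and $|a_0|\le1$. For $j\ge1$, the product formulas for $\sin$ and $\sinh$ give

$$\Big|\frac{a_0}{a_j}\Big|=\prod_{1\le k\le n,\,k\ne j}\Big|1-\frac{j^4}{k^4}\Big|\ \ge\prod_{k\ge1,\,k\ne j}\Big|1-\frac{j^4}{k^4}\Big|=\frac{\sinh(\pi j)}{4\pi j}.$$

Hence $\sum_j|a_j|j^4$ is bounded by an absolute constant.

Take $d=8n^8$. To draw a class of $P$, draw $j$ from the positive part of $a$, then take as mean a uniform vector of $\{0,1\}^d$ with $j^4$ ones. Define $Q$ in the same way from the negative part. The two sets of means are disjoint, so $W(P,Q)=1$. Each conditional entropy is at most the entropy of the class, which is at most $\ln(n+1)+\sum_j|a_j|j^4\ln d\le C_0\ln n$.

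Let $\phi$ be the density of $N(0,I)$. Under $\phi$, the functions $\chi_T(x)=\prod_{k\in T}(e^{x_k-1/2}-1)$, for $T\subseteq\{1,\dots,d\}$, are orthogonal with squared norms $(e-1)^{|T|}$. Expanding the likelihood ratios gives

$$\frac{p-q}{\phi}=\sum_Tb_{|T|}\chi_T,\qquad b_m=\sum_ja_j\binom{j^4}{m}\Big/\binom dm.$$

By (6), $b_m=0$ for $m<n$. Also $|b_m|\le2(n^4/d)^m$. Therefore

$$4\,\mathrm{TV}(p,q)^2\le\sum_{m=n}^d\binom dm(e-1)^mb_m^2\le4\sum_{m\ge n}\frac{4^{-m}}{m!}\le4\cdot4^{-n}.\qquad\blacksquare$$

For $\varepsilon<1/2$, give these models weight $2\varepsilon$ and add to both a common class of weight $1-2\varepsilon$. Then $W=2\varepsilon$, and the entropies are at most $\ln2+2\varepsilon C_0\ln n$. So, for $H$ above an absolute constant, no valid tolerance in Theorem 1 can exceed $\exp(-\exp(c_0H/\varepsilon))$, where $c_0>0$ is absolute.

### 5.2 Removing the Assumptions

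**Large overlap.** Consider any model, and let $\kappa=\mathbf E\,P(y|x)<1$ be the mean posterior probability of the true class. For independent uniform signs $\sigma_j$,

$$\mathbf E_\sigma\int\Big|\sum_j\sigma_jw_jp_j\Big|\le\int p(x)\Big(\sum_jP(j|x)^2\Big)^{1/2}dx\le\sqrt\kappa.$$

Some choice of signs therefore splits the classes into two groups whose masses differ by at most $\sqrt\kappa$, and whose normalized input densities are within total variation $2\sqrt\kappa$. Thus every model with small $\kappa$ contains two disjoint sets of classes with nearly the same input density. This is a form of soft covering [Wyner, 1975].

**No entropy bound on the fit.** In dimension $M\ge8$, let $P$ have the single class $N(0,I)$. Let $Q$ be uniform on the classes $N(Re_j,I)$, where the $e_j$ are the coordinate vectors and $R^2=\frac12\ln M$. The $\chi^2$ divergence of $q$ from $p$ equals $(e^{R^2}-1)/M$, so $\mathrm{TV}(p,q)\le M^{-1/4}$. Yet $H(P)=0$ and $W(P,Q)=1$. A bound on $H(P)$ alone is therefore not enough.

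**Class-dependent covariances.** Theorem 2 fails if every class may have its own variance, even in dimension one. Let $\phi_s$ be the density of $N(0,s^2)$. For a continuous, compactly supported $f\ge0$, put

$$T_sf(x)=\tfrac12\sum_{m\in\mathbb Z}s\,f(ms)\,\phi_s(x-ms).$$

Since $\sum_ms\,\phi_s(x-ms)\le2$, we have $\int(T_sf-f)_+\to0$ and $\int T_sf\to\frac12\int f$ as $s\to0$.

Start with $f_0$ close to $\phi_1$ in $L^1$. For $k=1,\dots,n$, define $g_k=T_{s_k}f_{k-1}$ and $f_k=(f_{k-1}-g_k)_+$. With $n$ large and each $s_k$ small enough, $g_k$ has mass close to $2^{-k}$, and the normalized sum of the $g_k$ is a finite Gaussian mixture arbitrarily close to $\phi_1$.

Its classes $(k,m)$ are arbitrarily narrow, so its $W_{\rm TV}$ distance to the single class $\phi_1$ tends to one. Its conditional entropy stays bounded. Indeed, $k$ has bounded entropy, and given $k$ and $x$, the index $m$ is determined by $\mathrm{round}(x/s_k)-m$, which is a rounded standard normal variable.

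## 6 Conclusion

For smooth exponential families and homoscedastic Gaussian models, a bound on the conditional entropy is enough for the input density to determine the classes robustly. The guarantee is uniform in the number of classes and the dimension. Penalizing the entropy of the fitted model converts density estimation into class recovery. In the Gaussian case, a number of labels independent of the dimension then completes the classifier.

Two questions remain open. The best tolerance in Theorem 1 lies between doubly and triply exponentially small, and we have not closed this gap. We also do not know whether the guarantee of Theorem 3 can be attained in polynomial time.

## 7 Proof of Theorem 1

**Theorem 1** *Let $P$ and $Q$ be models in the same smooth exponential family, with $H(P)\le H$ and $H(Q)\le H$. If $0<\varepsilon<1$ and $\mathrm{TV}(p,q)\le\delta_1(H,\varepsilon)$, then $W(P,Q)\le\varepsilon$.*

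### 7.1 Pooling the Models

Put the classes of $P$ and $Q$ in one list and halve their weights. Let $\theta_j$ be the parameter of class $j$, and let $f_j$ be its density multiplied by its new weight. Set $\sigma_j=1$ for the classes of $P$ and $\sigma_j=-1$ for those of $Q$. Write

$$r=\sum_jf_j,\qquad\pi_j=f_j/r,\qquad F=\sum_j\sigma_jf_j,\qquad\delta=\int|F|=\mathrm{TV}(p,q).$$

Revealing $\sigma_y$ shows that the pooled model has conditional entropy at most $H+\ln2\le H_1:=H+1$. By Markov's inequality,

$$\sum_j\int f_j\,\mathbf 1\{\pi_j<e^{-t}\}\le H_1/t\qquad(t>0).\tag{7}$$

The exponential form gives

$$\frac{f_k(x+v)}{f_j(x+v)}=\frac{f_k(x)}{f_j(x)}\,e^{(\theta_k-\theta_j)^\top v}.\tag{8}$$

Each $f_j$ satisfies (1). So does $r$, because sums of log-convex functions are log-convex. Let $g$ be any of these functions. If $v$ is a convex combination of vectors $v_a$ of norm at most one, then convexity of $v\mapsto\ln g(x+v)+\frac12\|v\|^2$ yields

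$$g(x+v)\,g(x-v)\ge e^{-1}g(x)^2,\qquad g(x+v)\le e^{1/2}\max_ag(x+v_a).\tag{9}$$

Set

$$K=\exp(20H_1/\varepsilon),\qquad N=\exp(K^{13}),$$

so that $K\ge e^{20}$ and $K\ge20H_1/\varepsilon$. The *list* at $x$ is $\Lambda(x)=\{j:\pi_j(x)\ge1/K\}$. It has at most $K$ elements. Define

$$E_{jk}=\{x:j,k\in\Lambda(x)\},\qquad v_{jk}=\frac{\theta_k-\theta_j}{\max(1,\|\theta_k-\theta_j\|^2)}.$$

For a nonempty set $\Lambda$ of classes, let $V_\Lambda$ be the convex hull of the $v_{jk}$ with $j,k\in\Lambda$. It is symmetric and lies in the unit ball.

### 7.2 Moving the Input

The first lemma bounds the number of moves that can end at a given point.

**Lemma 5** *For every class $j$, sign $\tau\in\{-1,1\}$ and point $z$, at most $e^2K^2$ classes $k$ satisfy $z-\tau v_{jk}\in E_{jk}$.*

**Proof.** Let $J$ be the set of these classes, and assume it is nonempty. Observe that

$$\|\theta_m-\theta_j\|\le\|\theta_k-\theta_j\|\quad\Longrightarrow\quad|(\theta_m-\theta_j)^\top v_{jk}|\le1.\tag{10}$$

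For $m\in J$, the ratio $f_m/f_j$ is at least $1/K$ at $z-\tau v_{jm}$. By (8) and (10), it is at least $1/(eK)$ at $z$.

Choose $k\in J$ with $\|\theta_k-\theta_j\|$ maximal, and put $x=z-\tau v_{jk}$. By (8) and (10) again, $f_m(x)/f_j(x)\ge1/(e^2K)$ for every $m\in J$. These ratios sum to at most $1/\pi_j(x)\le K$. Hence $|J|\le e^2K^2$. $\blacksquare$

Since $2e^2\le K$, a change of variables gives, for any nonnegative measurable functions $G_j$,

$$\sum_{j,k,\tau}\int_{E_{jk}}G_j(x+\tau v_{jk})\,dx\le K^3\sum_j\int G_j.\tag{11}$$

**Lemma 6** *There is a set $\mathcal B$ with $\int_{\mathcal B}r\le2/K$ such that, for $x\notin\mathcal B$, $m\in\Lambda(x)$ and $v\in V_{\Lambda(x)}$,*

$$f_m(x+v)\ge r(x)/N,\qquad\pi_m(x+v)\ge1/N.\tag{12}$$

**Proof.** Let $\mathcal B_1$ be the set of $x$ such that $f_j(x+\tau v_{jk})>K^5f_j(x)$ for some $j,k\in\Lambda(x)$ and some sign $\tau$. For such a triple,

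$$r(x)\le Kf_j(x)\le K^{-4}f_j(x+\tau v_{jk}).$$

Applying (11) with $G_j=f_j$ gives $\int_{\mathcal B_1}r\le1/K$.

Outside $\mathcal B_1$, the first inequality of (9) shows that, for all $j,k\in\Lambda(x)$ and both signs,

$$f_j(x+\tau v_{jk})\ge f_j(x)/(eK^5)\ge r(x)/K^7.\tag{13}$$

Let $\mathcal B_2$ be the set of $x\notin\mathcal B_1$ such that $\pi_j(x+\tau v_{jk})<\exp(-K^{12})$ for some $j,k\in\Lambda(x)$ and some $\tau$. Use (13), then (11) with $G_j=f_j\mathbf 1\{\pi_j<\exp(-K^{12})\}$, then (7). This gives

$$\int_{\mathcal B_2}r\le K^7\cdot K^3\cdot H_1/K^{12}\le1/K.$$

Put $\mathcal B=\mathcal B_1\cup\mathcal B_2$, and take $x\notin\mathcal B$. Since $r=f_j/\pi_j$, we have $r(x+v_{jk})\le K^5\exp(K^{12})\,r(x)$ for all $j,k\in\Lambda(x)$. The second inequality of (9) extends this to

$$r(x+v)\le\Gamma r(x)\quad\text{for all }v\in V_{\Lambda(x)},\qquad\Gamma=K^6\exp(K^{12}).$$

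For $m\in\Lambda(x)$, the first inequality of (9) now gives

$$f_m(x+v)\ge\frac{f_m(x)^2}{e\,r(x-v)}\ge\frac{r(x)}{eK^2\Gamma},\qquad\text{and so}\qquad\pi_m(x+v)\ge\frac1{eK^2\Gamma^2}.$$

Finally, $eK^2\Gamma^2\le N$. $\blacksquare$

We next choose one direction for each list. Write $\rho_{jk}=\min(1,\|\theta_k-\theta_j\|)$. For every nonempty $\Lambda$ with $|\Lambda|\le K$, there is $v_\Lambda\in V_\Lambda$ such that

$$|(\theta_k-\theta_j)^\top v_\Lambda|\ge\rho_{jk}^2/K^4\qquad(j,k\in\Lambda).\tag{14}$$

To see this, take $v=K^{-2}\sum\xi_{jk}v_{jk}$, summed over the pairs $j<k$ in $\Lambda$, with independent $\xi_{jk}$ uniform on $[-1,1]$. We have $(\theta_k-\theta_j)^\top v_{jk}=\rho_{jk}^2$. Conditionally on the other coefficients, a given pair therefore violates (14) with probability at most $K^{-2}$. There are fewer than $K^2$ pairs.

### 7.3 Analytic Continuation

The next lemma is a form of the classical two-constants theorem. Related complex-analytic arguments are used for population recovery by Polyanskiy et al. [2017].

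**Lemma 7** *Let $g$ be entire, with $|g(z)|\le1$ for $|\operatorname{Re}z|\le1$. For real $s$ with $|s|\le S$,*

$$|g(\mathrm is)|\le\Big(4\int_{-1/2}^{1/2}|g(t)|\,dt\Big)^{\alpha},\qquad\alpha=\tfrac12e^{-\pi S}.$$

**Proof.** Let $\mu\le1$ be the maximum of $|g|$ on $[-\frac12,\frac12]$. We may assume $\mu>0$. Cauchy's estimate gives $|g'|\le2$ on this interval, so the integral is at least $\mu^2/4$.

On the half-strip $|t|<\frac12$, $s>0$, the function

$$\ln|g(t+\mathrm is)|-\cos(\pi t)\,e^{-\pi s}\ln\mu$$

is subharmonic and bounded above, and it is nonpositive on the boundary. By the Phragmén–Lindelöf principle it is nonpositive inside. The lower half-strip is symmetric. Hence $|g(\mathrm is)|\le\mu^{2\alpha}$ for $|s|\le S$. $\blacksquare$

Let $\mathcal G=\{x\notin\mathcal B:\Lambda(x)\ne\emptyset\}$. For $x\in\mathcal G$, let $v(x)=v_{\Lambda(x)}$, and let $o$ be the first class in $\Lambda(x)$. For all classes $j$, listed or not, put $b_j=(\theta_j-\theta_o)^\top v(x)$. Define

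$$\Phi_x(z)=\sum_j\sigma_j\pi_j(x)e^{zb_j}.$$

For real $t\in[-1,1]$, equation (8) gives

$$\pi_j(x)e^{tb_j}=\pi_o(x)\,\frac{f_j(x+tv(x))}{f_o(x+tv(x))}.$$

Sum over $j$, first without and then with the signs, and use (12). We obtain

$$|\Phi_x(z)|\le N\quad(|\operatorname{Re}z|\le1),\qquad r(x)\,|\Phi_x(t)|\le N\,|F(x+tv(x))|.\tag{15}$$

For fixed $t$, the map $x\mapsto x+tv(x)$ is a piecewise translation on $\mathcal G$. A preimage of a point $x'$ is determined by its list. By (12), this list consists of at most $K$ classes among those with $\pi_m(x')\ge1/N$, and there are at most $N$ such classes. Each point thus has at most $N^K$ preimages, and (15) yields

$$\int_{\mathcal G}r(x)\,|\Phi_x(t)|\,dx\le N^{K+1}\delta.$$

Apply Lemma 7 to $\Phi_x/N$ with $S=K^7$, and then Jensen's inequality:

$$\int_{\mathcal G}r(x)\,|\Phi_x(\mathrm is)|\,dx\le N(4N^K\delta)^\alpha\qquad(|s|\le K^7),\qquad\alpha=\tfrac12e^{-\pi K^7}.\tag{16}$$

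### 7.4 Matching the Classes

By Kantorovich–Rubinstein duality,

$$W(P,Q)=2\sup_\varphi\int r(x)\sum_j\sigma_j\pi_j(x)\varphi(\theta_j)\,dx,\tag{17}$$

where $\varphi$ ranges over the 1-Lipschitz functions with values in $[0,1]$. Fix such a function. Let $D(x)=\sum_{j\notin\Lambda(x)}\pi_j(x)$ be the unlisted posterior mass. By (7), $\int rD\le H_1/\ln K=\varepsilon/20$.

For $x\in\mathcal G$, define a function of one real variable by

$$\psi(b)=\max\Big\{0,\ \max_{m\in\Lambda(x)}\big(\varphi(\theta_m)-K^5|b-b_m|\big)\Big\}.$$

It takes values in $[0,1]$, is $K^5$-Lipschitz, and has integral at most $K\cdot K^{-5}\le1$. For $j,m\in\Lambda(x)$, inequality (14) gives

$$\varphi(\theta_m)-K^5|b_j-b_m|\le\varphi(\theta_j)+\rho_{jm}-K\rho_{jm}^2\le\varphi(\theta_j)+1/K.$$

Taking $m=j$ for the lower bound, we get $|\psi(b_j)-\varphi(\theta_j)|\le1/K$ on the list.

Let $\tilde\psi$ be the convolution of $\psi$ with a centered Gaussian of standard deviation $K^{-6}$. It takes values in $[0,1]$, and $|\tilde\psi-\psi|\le1/K$. Fourier inversion gives

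$$\sum_j\sigma_j\pi_j(x)\tilde\psi(b_j)=\frac1{2\pi}\int\hat\psi(s)\,e^{-s^2/(2K^{12})}\,\Phi_x(\mathrm is)\,ds.$$

Both $|\hat\psi(s)|$ and $|\Phi_x(\mathrm is)|$ are at most one. The range $|s|>K^7$ therefore contributes at most $K^6e^{-K^2/2}\le1/K$. Altogether,

$$\Big|\sum_j\sigma_j\pi_j(x)\varphi(\theta_j)\Big|\le D(x)+\frac3K+\frac1{2\pi}\int_{-K^7}^{K^7}|\Phi_x(\mathrm is)|\,ds.$$

On $\mathcal B$ the left side is at most one. When the list is empty, it is at most $D(x)=1$. Integrating against $r$ and using (16) and (17), we find

$$W(P,Q)\le\frac\varepsilon{10}+\frac{10}K+K^7N(4N^K\delta)^\alpha.$$

If $\delta=0$, the last term vanishes. Otherwise (4) gives $\ln\ln(1/\delta)\ge K^{7.5}\ge4K^7$, so the logarithm of the last term is at most

$$K^{15}-\tfrac12e^{(4-\pi)K^7}\le-\ln K.$$

Hence $W(P,Q)\le\varepsilon/10+11/K\le\varepsilon$. $\blacksquare$

## 8 Proof of Theorem 2

We first show that a model of bounded entropy cannot be imitated by a model with a noticeably larger covariance. Write $\|\cdot\|_F$ for the Frobenius norm.

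**Lemma 8** *For every $H\ge0$ and $0<\eta\le1/2$ there is $\delta>0$ with the following property, in any dimension. Let $Q$ be a homoscedastic Gaussian model with covariance $I$ and $H(Q)\le H$. Let $P$ be one with covariance $(I-\Delta)^{-1}$, where $\Delta$ is diagonal with entries in $(0,1)$. If $\mathrm{TV}(p,q)\le\delta$, then $\|\Delta\|_F\le\eta$.*

**Proof.** Otherwise there is a sequence of such pairs with $\mathrm{TV}(p,q)\to0$ and $\|\Delta\|_F>\eta$. All limits refer to this sequence.

Put $\Delta_0=\eta\Delta/\|\Delta\|_F$. Draw $(x,y)$ from $Q$ and, independently, $\xi\sim N(0,\Delta_0)$. Let $g_k$ and $\mu_k$ be the weighted class densities and the means of $Q$. Consider the entire functions

$$Z(z)=\frac{q(x+z\xi)}{g_y(x+z\xi)},\qquad Y(z)=\frac{p(x+z\xi)}{g_y(x+z\xi)}.$$

They have the form

$$Z(z)=\sum_k\frac{g_k(x)}{g_y(x)}\,e^{z\,\xi^\top(\mu_k-\mu_y)},\qquad Y(z)=e^{z^2\xi^\top\Delta\xi/2}\sum_jc_je^{za_j},$$

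with $c_j>0$ and $a_j$ real. Both are convex on the real line, and their moduli at $z$ are at most their values at $\operatorname{Re}z$. On the strip $|\operatorname{Re}z|\le1$ we thus have $|Z-Y|\le U$, where $U=\max_\pm(Z+Y)(\pm1)\ge1$.

We first take expectations over $\xi$ at $z=\mathrm is$, with $s>0$. Every term of $Z$ has positive expectation, and the term $k=y$ equals one. Also $\operatorname{tr}(\Delta\Delta_0)\ge\eta^2$. Hence

$$\mathbf E_\xi Z(\mathrm is)\ge1,\qquad\mathbf E_\xi|Y(\mathrm is)|\le Y(0)\det(I+s^2\Delta\Delta_0)^{-1/2}\le\frac{Y(0)}{s\eta}.\tag{18}$$

Next we show that $Z$ and $Y$ are close. We have $Z(0)\ge1$, $\mathbf E\ln Z(0)\le H$, and $\mathbf E|Y(0)/Z(0)-1|=2\,\mathrm{TV}(p,q)$. So $Z(0)$ and $Y(0)$ are bounded in probability, and their difference tends to zero in probability.

For $|t|\le1$, the pair $(Z(t),Y(t))$ is the same function of $(x+t\xi,y)$ as $(Z(0),Y(0))$ is of $(x,y)$. The law of $(x+t\xi,y)$ has a density with respect to that of $(x,y)$, with second moment

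$$\det(I-t^4\Delta_0^2)^{-1/2}\le(1-\eta^2)^{-1/2}\le2.$$

By Cauchy–Schwarz, an event of probability $\omega$ at $t=0$ has probability at most $\sqrt{2\omega}$ at $t$. Thus $U$ is bounded in probability, and $Z(t)-Y(t)\to0$ in probability for each $|t|\le1$.

Dominated convergence gives $\mathbf E\int_{-1/2}^{1/2}|Z(t)-Y(t)|/U\,dt\to0$. Lemma 7, applied to $(Z-Y)/U$, shows that $(Z-Y)(\mathrm is)\to0$ in probability for each fixed $s$.

Let $T=e^{2H+1}$, $s=4T/\eta$ and $A=\{Z(0)\le T,\ Y(0)\le2T\}$. The event $A$ does not involve $\xi$, and its probability is eventually at least $1/3$. On $A$ we have $|(Z-Y)(\mathrm is)|\le3T$, so $\mathbf E[\mathbf 1_A(Z-Y)(\mathrm is)]\to0$. By (18), the real part of this expectation is eventually at least $1/6$, a contradiction. $\blacksquare$

**Proof of Theorem 2.** Let $\delta=\mathrm{TV}(p,q)$ and $\eta=\delta_1(H,\varepsilon/2)/2$. After a linear change of coordinates, both covariances $\Sigma_P$ and $\Sigma_Q$ are diagonal. Let $\Sigma_0$ be their entrywise minimum.

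Consider the coordinates, if any, where $P$ has the strictly larger variance. Condition on the vector $x'$ of the remaining coordinates. Both conditional models are homoscedastic Gaussian models. When $x'$ is drawn under $Q$, the conditional entropy of $Q(\cdot\,|x')$ has mean $H(Q)$. The total variation between the conditional input densities has mean at most $2\delta$. By Markov's inequality, some $x'$ makes these two quantities at most $3H$ and $6\delta$.

Rescale the retained coordinates so that $Q$ has identity covariance. If $\delta$ is small enough in terms of $H$ and $\eta$, Lemma 8 gives $\|\Delta\|_F\le\eta$ for $\Delta=I-\Sigma_0\Sigma_P^{-1}$. Then

$$\mathrm{KL}\big(N(0,\Sigma_0)\,\|\,N(0,\Sigma_P)\big)=\tfrac12\sum_k\big(-\Delta_{kk}-\ln(1-\Delta_{kk})\big)\le\eta^2/2.$$

By Pinsker's inequality, replacing $\Sigma_P$ by $\Sigma_0$ moves each class of $P$ by at most $\eta/2$ in total variation. The same holds for $Q$, by symmetry.

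Call the resulting models $P_0$ and $Q_0$. Adding independent Gaussian noise to their inputs gives back $P$ and $Q$, so their conditional entropies are at most $H$. If also $\delta\le\eta$, then

$$\mathrm{TV}(p_0,q_0)\le\delta+\eta\le\delta_1(H,\varepsilon/2).$$

After whitening $\Sigma_0$, Theorem 1 gives $W_{\rm TV}(P_0,Q_0)\le\varepsilon/2$. Hence $W_{\rm TV}(P,Q)\le\varepsilon/2+\eta\le\varepsilon$. $\blacksquare$

## 9 Proof of Theorem 3

We use two published results.

*Robust density estimation* [Ashtiani et al., 2020]. Let $\mathcal F$ be the set of mixtures of $M$ Gaussians in $\mathbb R^d$. From $\tilde O(Md^2/\gamma^2)$ examples of any density $g$, one can compute $\hat p$ such that, with probability at least $1-\beta/2$,

$$\mathrm{TV}(\hat p,g)\le12\inf_{f\in\mathcal F}\mathrm{TV}(f,g)+\gamma.$$

If $\mathcal F$ is restricted to diagonal covariances, $\tilde O(Md/\gamma^2)$ examples suffice.

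*Minimum distance selection* [Devroye and Lugosi, 2001, chapter 6]. Given $n_0$ candidate densities and $O(\ln(2n_0/\beta)/\varepsilon_0^2)$ examples, one can select a candidate whose total variation to the sampling law is at most three times the smallest such distance, plus $\varepsilon_0$. This holds with probability at least $1-\beta/2$.

Set $\varepsilon_0=\varepsilon/20$ and

$$\gamma=\frac{\min\{\varepsilon_0,\ \delta_2(H+1,\varepsilon_0)\}}{29(H+1)}.$$

When the covariance is known, we whiten the inputs and use the diagonal version of the first result. In that case $\delta_1$ may replace $\delta_2$.

The input density of $\mathcal D$ is within $\gamma$ of $p$, so the first result gives $\mathrm{TV}(\hat p,p)\le14\gamma$. Comparing $\hat Q$ with $P$ in (5),

$$\mathrm{TV}(\hat q,\hat p)+15\gamma\,H(\hat Q)\le15\gamma\,(H+1).$$

Therefore $H(\hat Q)\le H+1$ and $\mathrm{TV}(\hat q,p)\le29\gamma(H+1)$. Theorem 2 gives $W_{\rm TV}(P,\hat Q)\le\varepsilon_0$.

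Assign to each class of $P$ the nearest class density of $\hat Q$. This changes the joint law by at most $W_{\rm TV}(P,\hat Q)$. Rounding the weights changes it by at most another $\varepsilon_0$. Some candidate of section 3.2 is thus within $3\varepsilon_0$ of $\mathcal D$.

There are at most $\big(M(\lceil M/\varepsilon_0\rceil+1)\big)^M$ candidates, and they do not depend on the labeled examples. By the second result, the selected law is within $10\varepsilon_0$ of $\mathcal D$. The error rate of any decision rule differs by at most $10\varepsilon_0$ between the two laws. The Bayes rule of the selected law therefore has excess error at most $20\varepsilon_0=\varepsilon$ under $\mathcal D$. $\blacksquare$
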